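\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{mydef}[theorem]{Definition}

\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sep}{sep}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}

\title{Two Pursuers Among $h$ Obstacles in a Convex Polygon:\\ The Critical Separation Is $\Theta((\log h)^{2/3})$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the turn-based lion and man game in a convex polygon that contains $h$ polygonal obstacles. All players have the same speed and full information, and capture means colocation. Three pursuers are known to suffice. We determine, up to a constant factor, how far apart the obstacles must be to guarantee that two pursuers suffice.

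The \emph{separation} of an environment is the least distance between two obstacles divided by the largest diameter of an obstacle. First, we show that two pursuers win whenever the separation is at least a large constant times $(\log h)^{2/3}$, whatever the shapes and positions of the obstacles. Second, for all large $h$, we construct an environment with separation at least a small constant times $(\log h)^{2/3}$ in which two pursuers lose. Its outer boundary is a square and its obstacles are translates of one regular polygon. In particular, no fixed separation is enough, even for congruent convex obstacles.
\end{abstract}

\section{Introduction}

A \emph{polygonal environment} $P$ is a closed polygon from which open polygonal obstacles $H_1,\dots,H_h$ with disjoint closures have been removed. We write $d(x,y)$ for the length of a shortest path in the environment and $|x-y|$ for Euclidean distance. In the \emph{lion and man game}, pursuers $p_1,p_2,\dots$ choose their starting points in $P$, and then an evader $e$ chooses his. The two sides alternate turns, beginning with the pursuers, and each player may travel distance at most $1$ in a turn. Everyone knows the environment and all positions. The pursuers win if one of them reaches the evader's location. If two pursuers can force this, then $P$ is \emph{two-pursuer-win}.

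The game goes back to Rado (see \cite{littlewood}). One pursuer wins when there are no obstacles \cite{ikk}. Bhadauria, Klein, Isler and Suri \cite{bkis} proved that three pursuers always suffice and are sometimes needed, as in the theorem of Aigner and Fromme for planar graphs \cite{af}. This has since been extended to curved boundaries \cite{bc} and to continuous time \cite{ahrw}. The examples in \cite{bkis,ahrw} that defeat two pursuers are networks of narrow corridors, modeled on graphs such as the dodecahedron.

Ames et al.\ \cite{leapfrog} took up the question of when two pursuers are enough. They introduced a leapfrog strategy and showed that it succeeds in \emph{strictly two-sweepable} environments. In these, the obstacles are so well separated that a moving line can sweep the environment while meeting only one of them at a time. This condition is demanding. Suppose that a square of side $a$ contains $h$ round pillars of diameter $s$. The ends of the sweep line must move a distance of order $s$ to pass each pillar, so $s=O(a/h)$. An ordinary grid of pillars is therefore far from sweepable. It is natural to ask whether it is enough for the obstacles to be far apart compared with their size.

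We answer this question for environments with a convex outer boundary. For $h\ge2$, define the \emph{separation}
\[
\sep(P)=\frac{\min_{i\ne j}\dist(H_i,H_j)}{\max_i\diam(H_i)},
\]
using Euclidean distance. Our main result is the following.

\begin{theorem}[Separation Theorem]\label{thm:upper}
There is an absolute constant $C_0$ with the following property. If $P$ has a convex outer boundary, $h\ge2$ obstacles, and $\sep(P)\ge C_0(\log h)^{2/3}$, then $P$ is two-pursuer-win.
\end{theorem}

The obstacles need not be convex, and they may be arbitrarily large or small compared with a step. For a grid of pillars, the theorem allows $s$ of order $a\,h^{-1/2}(\log h)^{-2/3}$. The pillars may then cover a fraction of order $(\log h)^{-4/3}$ of the floor, compared with $O(1/h)$ under sweeping. One might expect the logarithm to be an artifact of the proof. In fact it is necessary, with exactly this exponent.

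\begin{theorem}\label{thm:lower}
There is an absolute constant $c_0>0$ such that, for every sufficiently large $h$, some environment $P$ with $h$ obstacles and $\sep(P)\ge c_0(\log h)^{2/3}$ is not two-pursuer-win. Its outer boundary is a square, its obstacles are translates of one regular polygon, and no two of its vertices are within unit distance.
\end{theorem}

\begin{corollary}
Among environments with a convex outer boundary and $h$ obstacles that require three pursuers, the supremum of the separation is $\Theta((\log h)^{2/3})$ as $h\to\infty$.
\end{corollary}

Both theorems come from one geometric effect. Obstacles of separation $C$ can lengthen long paths by a factor $1+\Theta(C^{-3})$, and by no more. A shortest path can therefore change direction by about $C^{-3/2}$ each time its length doubles, and $h$ obstacles can sustain this for about $\log h$ doublings. If $C^{-3/2}\log h$ is small, then shortest paths keep their direction, and two pursuers can drive the evader before them. If it is large, then shortest paths can spiral, and the evader can outrun both pursuers along a route that turns back.

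We use several earlier ideas. Guarding a path by following the evader's projection comes from \cite{af,bkis}, and lion's strategy comes from \cite{sgall,ikk,bc}. Advancing a guarded line with whatever speed is left over is an idea of Jankovi\'c for the empty plane \cite{jankovic}; see also \cite{ahrw}. The passage from guarding to lion's strategy, and the evader's tactic of staying opposite a pursuer's projection onto an obstacle, appear in the one-obstacle analysis of \cite{leapfrog}. The slow accumulation of rotation over many scales is familiar from John's work on nearly isometric maps \cite{john}.

Section~\ref{sec:lion} recalls lion's strategy and reduces Theorem~\ref{thm:upper} to convex obstacles in the plane. Section~\ref{sec:paths} estimates shortest paths, and Section~\ref{sec:fences} uses the estimates to construct guardable paths. We prove Theorem~\ref{thm:upper} in Section~\ref{sec:pincer} and Theorem~\ref{thm:lower} in Section~\ref{sec:three}. Section~\ref{sec:conc} lists some open questions.

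\section{Lion's strategy and a reduction}\label{sec:lion}

We will rescale our environments, so we allow an arbitrary step length $\delta>0$. We often describe strategies in continuous time. A move by one side is regarded as a path traversed during a time $\delta$ at speed at most $1$. The other side sees this path and answers with its own motion over the same time interval. When we describe pursuer strategies, the pursuers pass their first turn, and a \emph{round} is an evader move together with their answer. A pursuer who coincides with the evader at any instant follows the rest of the evader's path and captures him. In particular, pursuers who win with step $\delta/k$, for a positive integer $k$, also win with step $\delta$.

In \emph{lion's strategy} with center $z$, the pursuer stays on the shortest path from $z$ to the evader and moves as far along it as he can.

\begin{lemma}[{\cite[Lemma 2.2]{bc}}; see also \cite{sgall,ikk}]\label{lem:lion}
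In a CAT(0) space, such as a simply connected polygonal region, suppose that $p$ lies on the shortest path from $z$ to $e$ and that $d(e,e')\le\delta$. Then $p$ is within distance $\delta$ either of $e'$, or of a point $p'$ on the shortest path from $z$ to $e'$ with $d(z,p')^2\ge d(z,p)^2+\delta^2$.
\end{lemma}

Thus lion's strategy captures any evader who remains in a bounded set. We will prove Theorem~\ref{thm:upper} in the following form.

\begin{proposition}\label{prop:plane}
There is an absolute constant $C_1$ with the following property. Let $E$ be the plane minus $h\ge2$ open convex polygons of diameter at most $1$, at mutual distances at least $C\ge C_1(\log h)^{2/3}$. If $\delta\le1$ and the evader is confined to a given bounded set, then two pursuers win in $E$.
\end{proposition}

\begin{lemma}\label{lem:reduce}
Proposition~\ref{prop:plane} implies Theorem~\ref{thm:upper}.
\end{lemma}

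\begin{proof}
Rescale so that the largest obstacle has diameter $1$, and subdivide the step so that $\delta\le1$. Let $E$ be the plane minus the interiors of the convex hulls of the obstacles. These hulls are at mutual distances at least $\sep(P)-2$.

The set $P\setminus E$ consists of pockets. The closure of a pocket is a simple polygon with one edge, its lid, on the boundary of a hull. Define a virtual evader $\hat e\in E$ to be $e$ if $e\in E$, and otherwise the point of the lid nearest to $e$ in Euclidean distance. Let two virtual pursuers play against $\hat e$ in $E$. Each real pursuer stays at the point of the convex outer polygon nearest to his virtual counterpart. Nearest-point maps onto convex sets do not lengthen paths, so all these motions are legal.

Eventually a real pursuer reaches $\hat e$, and he follows $\hat e$ from then on. If the evader has not been caught, then he is in a pocket and cannot reach its lid. The other pursuer enters that pocket and wins by Lemma~\ref{lem:lion}.
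\end{proof}

Until the end of Section~\ref{sec:pincer} we work in $E$. The constant $C_1$ is chosen last, so we may assume that $C$ exceeds any prescribed constant. All constants implicit in $O(\cdot)$ are absolute.

\section{Shortest paths among separated obstacles}\label{sec:paths}

We begin by bounding the cost of avoiding the obstacles.

\begin{lemma}\label{lem:detour}
There is an absolute constant $A$ such that, if $x,y\in E$ and $|x-y|\le\ell$, then
\[
d(x,y)-|x-y|\le\omega(\ell):=A\bigl(1+\min\{\ell/C^3,\,h\}\bigr).
\]
\end{lemma}

\begin{proof}
Consider a path from $x$ to $y$ that consists of at most three segments and meets $k$ obstacles. We claim that it can be rerouted into $E$ at an extra cost $O(1+k/C)$. Suppose a segment meets an obstacle at a point $w$ at distance at least $C/3$ from both of its ends. Replace the subsegment of length $2C/3$ centered at $w$ by the other two sides of an isosceles triangle of height $2$. These sides avoid all obstacles and add at most $12/C$ to the length. Subsegments for different obstacles are disjoint. Only $O(1)$ obstacles remain, and we bypass each along its boundary at a cost of at most $\pi$. This proves the claim.

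The segment $xy$ meets at most $\min\{h,\,1+|x-y|/C\}$ obstacles. This gives the bound $O(1+h)$, and the bound $O(1)$ when $|x-y|\le3C^2$. Otherwise, take coordinates with $x=(0,0)$ and $y=(a,0)$. Use the path with corners $(C^2,v)$ and $(a-C^2,v)$, where $v$ is uniformly random in $[0,C]$. Its length is at most $a+1$, and its two outer segments meet $O(C)$ obstacles. The rectangle $[0,a]\times[0,C]$ meets $O(a/C)$ obstacles, and the middle segment meets each of them with probability at most $1/C$. So some $v$ gives $k=O(C+a/C^2)$, and the claim applies.
\end{proof}

For a unit vector $u$, define the \emph{Busemann function}
\[
f_u(x)=\lim_{t\to\infty}\bigl(d(x,tu)-t\bigr).
\]
The limit exists because the expression is bounded and eventually nonincreasing. The function $f_u$ is $1$-Lipschitz with respect to $d$, and $f_u(x)+\ip{x}{u}$ is bounded by Lemma~\ref{lem:detour}. A \emph{$u$-ray} from $x$ is a unit-speed path $\gamma:[0,\infty)\to E$ with $\gamma(0)=x$ and $f_u(\gamma(t))=f_u(x)-t$. A subsequential limit of shortest paths from $x$ to $tu$ is such a ray. Every finite part of a $u$-ray is a shortest path.

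The next lemma is the only place where the relation between $C$ and $h$ is used.

\begin{lemma}[Direction Lemma]\label{lem:direction}
For every $\eta\in(0,1)$ there is a constant $M\ge10A$ such that the following holds when $C_1$ is large enough. For all $x,y\in E$ and all unit vectors $u$,
\begin{equation}\label{eq:linear}
\bigl|f_u(y)-f_u(x)+\ip{y-x}{u}\bigr|\le\eta|y-x|+M.
\end{equation}
The term $M$ can be omitted if $|x-y|\ge M$, or if $x$ or $y$ is at distance at least $M$ from all obstacles.
\end{lemma}

\begin{proof}
Let $\gamma$ be a $u$-ray from $x$, and put $w_t=(\gamma(t)-x)/t$. Since $f_u+\ip{\cdot}{u}$ is bounded and $|w_t|\le1$, we have $w_t\to u$. Now $w_{2t}$ is the average of $w_t$ and another vector of length at most $1$, and $|w_{2t}|\ge1-\omega(2t)/2t$. The parallelogram law gives
\[
|w_t-w_{2t}|^2\le1-|w_{2t}|^2\le\omega(2t)/t.
\]
Summing over $t,2t,4t,\dots$, we obtain for $t\ge1$
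\[
|w_t-u|=O\Bigl(t^{-1/2}+\sum_{k\ge0}\min\bigl\{C^{-3/2},\sqrt{h/2^k}\bigr\}\Bigr)=O\bigl(t^{-1/2}+C^{-3/2}\log(Ch)\bigr).
\]
Choose $M_0\ge8A/\eta$ and $C_1$ so large that $|w_t-u|\le\eta/4$ for all $t\ge M_0$. Put $M=10M_0/\eta$.

Let $v=y-x$ and $t=2\max\{|v|,M_0\}/\eta$. We have $f_u(y)\le f_u(x)-t+d(y,\gamma(t))$ and $|y-\gamma(t)|\le t-\ip{v}{w_t}+|v|^2/2t$. Therefore
\[
f_u(y)-f_u(x)+\ip{v}{u}\le\tfrac12\eta|v|+\bigl(d(y,\gamma(t))-|y-\gamma(t)|\bigr).
\]
If $|v|\ge M_0$, then the last term is at most $A+2At/C^3\le\eta|v|/4$. If $|v|<M_0$ and $x$ or $y$ is at distance at least $M$ from all obstacles, then the last term is zero. In both cases we exchange $x$ and $y$ to get the opposite inequality. In the remaining case $|v|<M_0$, and the left side of \eqref{eq:linear} is at most $d(x,y)+|v|\le M$.
\end{proof}

We now fix our constants. Let $\theta>0$ be a sufficiently small absolute constant, let $\eta=(\theta/20)^2$, and take $M$ from Lemma~\ref{lem:direction}. Set
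\[
K=M/\theta,\qquad T=100K/\theta^2,\qquad\rho_0=10T/\theta,\qquad R=100\rho_0,
\]
and assume that $C\ge100R$. The constants in $O(\cdot)$ do not depend on $\theta$. A point is \emph{good} if it is at distance at least $M$ from all obstacles. A pair of points is \emph{regular} if one of them is good or they are at least $M$ apart.

\begin{lemma}\label{lem:ray}
Every segment of a $u$-ray that starts at a good point makes an angle of at most $\theta/10$ with $u$.
\end{lemma}

\begin{proof}
At a good point of the ray, Lemma~\ref{lem:direction} gives $\ip{\gamma'}{u}\ge1-\eta$, so the angle is at most $2\sqrt\eta=\theta/10$. A maximal stretch of points that are not good lies near a single convex obstacle. It consists of a segment, possibly followed by a boundary arc and a second segment, so it turns in only one sense. Its first and last directions are within $\theta/10$ of $u$. So are the intermediate ones, unless it turns through at least $2\pi-\theta/5$. In that case it would meet itself, which a shortest path cannot do.
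\end{proof}

\section{Fences and guarding}\label{sec:fences}

Each pursuer will have a fixed unit vector $n$, his \emph{heading}. In this section we consider one pursuer, and use orthonormal coordinates $(X,Y)$ in which $n=(1,0)$. Let $u^\pm=(-\sin\theta,\pm\cos\theta)$ and $f^\pm=f_{u^\pm}$.

\begin{mydef}
The \emph{slacks} of $p$ with respect to $e$ are $s^\pm=f^\pm(e)-f^\pm(p)$. We say that $p$ \emph{covers} $e$ if both slacks are nonnegative.
\end{mydef}

Thus a covering pursuer would not lose a race to infinity in either direction $u^\pm$. Suppose that the pair $(p,e)$ is regular, and that $e-p$ has length $\rho>0$ and polar angle $\varphi\in(-\pi,\pi]$. Lemma~\ref{lem:direction} gives $|s^\pm/\rho-\sin(\theta\mp\varphi)|\le\eta$. We record the consequences; the mirror images of these statements also hold.
\begin{enumerate}
\item[(S1)] If $-\theta/2\le\varphi\le2\theta$, then $s^->0$. In particular, $p$ covers $e$ if $|\varphi|\le\theta/2$.
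\item[(S2)] If $s^+\ge0$, then $\varphi\le2\theta$. If $s^+=0$, then $\varphi$ is within $2\eta$ of $\theta$ or of $\theta-\pi$.
\item[(S3)] If $p$ covers $e$, then $|\varphi|\le2\theta$ and $s^++s^-\ge\theta\rho$.
\end{enumerate}

\begin{mydef}[Fence]
A \emph{fence} at a good point $a$ is the union of a $u^+$-ray $\gamma^+$ and a $u^-$-ray $\gamma^-$ from $a$.
\end{mydef}

By Lemma~\ref{lem:ray}, a fence is a graph $X=\psi(Y)$, where $\psi$ is $2\theta$-Lipschitz. The points with $X\ge\psi(Y)$ are \emph{in front of} the fence and the others are \emph{behind} it. Each obstacle lies on one side. For $x\in E$ in front of the fence, define its projection by
\[
\sigma(x)=\gamma^\pm\bigl(\max\{0,\,f^\pm(a)-f^\pm(x)\}\bigr),
\]
where the sign is that of $Y(x)-Y(a)$. If $Y(x)=Y(a)$, then both signs give $\sigma(x)=a$, by (S1).

\begin{lemma}[Fence Lemma]\label{lem:fence}
Suppose that the pursuer is at a good point $a$ and covers $e$. Then $e$ is in front of any fence at $a$, and $\sigma(e)=a$. The pursuer can remain at $\sigma(e)$ from then on, and he captures the evader if the evader touches the fence. Moreover, $\sigma(x)$ covers $x$ whenever $x$ is in front of the fence and $(\sigma(x),x)$ is regular.
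\end{lemma}

\begin{proof}
The first assertion follows from (S3) and the definition of $\sigma$. The functions $f^\pm$ are $1$-Lipschitz and the two formulas agree where both apply. Hence $\sigma(e)$ moves along the fence no faster than $e$ moves. Also $\sigma$ is the identity on the fence, so an evader who touches the fence is caught.

For the last assertion, we may assume that $Y(x)\ge Y(a)$ and $x\ne\sigma(x)$. If $\sigma(x)=a$, then $s^+\ge0$ and $\varphi\ge0$, so $s^->0$ by (S2) and (S1). Otherwise $s^+=0$. An angle $\varphi$ near $\theta-\pi$ would put $x$ behind the fence. So $\varphi$ is near $\theta$ by (S2), and again $s^->0$.
\end{proof}

A pursuer who stays at $\sigma(e)$ is said to \emph{guard} the fence.

\section{The pincer strategy}\label{sec:pincer}

Give the pursuers headings $n_1,n_2$ at an angle of $120^\circ$, with corresponding coordinates $(X_i,Y_i)$. For every vector $v$, we have
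\begin{equation}\label{eq:basis}
|v|\le2\max\{|X_1(v)|,|X_2(v)|\}.
\end{equation}
We measure the progress of the pursuers, and their distance from the evader, by
\[
m=X_1(p_1)+X_2(p_2),\qquad\rho=\max\{|e-p_1|,|e-p_2|\}.
\]
The strategy has two parts. The \emph{advance} increases $m$ as long as $\rho$ is large. It works because the evader cannot keep both pursuers fully occupied with sideways motion. When $\rho$ is small, the pursuers \emph{flush} the evader out of a disc that meets at most one obstacle. Throughout this section, every assertion is understood to hold unless the evader has already been caught.

\subsection{Advancing}

A pursuer is \emph{ready} if he covers $e$, and either he is at a good point or $s^++s^-\ge100K$. During the advance, each pursuer repeatedly applies the first applicable rule below, independently of the other.
\begin{enumerate}
\item[(A1)] If $s^++s^-<100K$, guard a fence at the present position until $|e-p|=100K/\theta$.
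\item[(A2)] If $s^\pm<10K$ for one of the signs, follow a $u^\pm$-ray for a time between $K$ and $2K$, stopping at a good point.
\item[(A3)] Otherwise, follow a shortest path to a good point $p+tn$ with $K\le t\le2K$.
\end{enumerate}
We call an application of (A2) or (A3) a \emph{stride}. The required good points exist because $M\ll K\ll C$. By Lemma~\ref{lem:detour}, a stride (A3) takes time at most $t+M$. The slacks change at rate at most $2$, and the small slack in (A2) cannot decrease. So the pursuer covers $e$ throughout a stride and is ready at its end. If (A1) ends, then Lemma~\ref{lem:fence} and (S3) show that he is ready with $s^++s^-\ge100K$, and a stride follows.

\begin{lemma}\label{lem:single}
Let $J$ be a time interval of length at most $T$ during the advance. Over $J$, a pursuer's coordinate $X(p)$ decreases by at most $O(\theta T)$. If he does not use (A1) in the interior of $J$, then it increases by at least
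\[
|J|-\int_J|Y(\dot e)|\,dt-O(\theta T).
\]
\end{lemma}

\begin{proof}
Incomplete strides at the ends of $J$ contribute $O(K)=O(\theta T)$, so we ignore them. Write $\Delta$ for the change during one application of a rule, of duration $\tau$. In (A1) we have $|\Delta X(p)|\le2\theta\tau$, and the same holds for any part of (A1). In (A2), Lemma~\ref{lem:direction} applied to the ends of the stride gives $|\Delta X(p)|\le2\theta\tau$. In (A3) we have $\Delta X(p)\ge(1-\theta)\tau$. This proves the first assertion.

For the second, let $\Psi=X(p)+\min\{s^+,20K\}+\min\{s^-,20K\}$. Since $M\le\theta\tau$, equation \eqref{eq:linear} gives $\Delta f^\pm(e)=\mp\Delta Y(e)+O(\theta\tau)$ for every stride. In (A2), the small slack changes by $\tau+\Delta f^\pm(e)$ and stays below $20K$, while the other stays above $20K$. In (A3), we have $\Delta s^\pm=\mp\Delta Y(e)+O(\theta\tau)$. In both cases
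\[
\Delta\Psi\ge\tau-|\Delta Y(e)|-O(\theta\tau).
\]
Sum over the strides, and note that $0\le\Psi-X(p)\le40K$.
\end{proof}

A \emph{period} is a time interval of length $T$ during the advance. Put $c=10^{-4}$.

\begin{lemma}[Advancing Lemma]\label{lem:advance}
If $\rho\ge\rho_0$ at the start of a period, then $m$ increases by at least $cT/2$ during that period.
\end{lemma}

\begin{proof}
Take the period to be $[0,T]$, and say that $|e-p_2|\ge\rho_0$ at time $0$. Then $p_2$ does not use (A1) in this period. By (S3), one of his slacks, say $s^-$, is initially at least $5T$. Hence he uses (A2) only with the sign $+$. Let $\tau$ be the total time he spends on (A2), and let
\[
b=\max_{0\le t\le T}|Y_2(e(t))-Y_2(e(0))|.
\]
From time $0$ to the last instant spent on (A2), the value $f^+(p_2)$ falls by $\tau+O(\theta T)$, while $f^+(e)$ falls by at most $b+O(\theta T)$. The slack $s^+$ is nonnegative at time $0$ and at most $14K$ at that instant. Thus $\tau\le b+O(\theta T)$, and $X_2(p_2)$ increases by at least $T-b-O(\theta T)$. If $b\le(1-c)T$, then we are done, by the first assertion of Lemma~\ref{lem:single} for $p_1$.

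Otherwise there is a unit vector $v\perp n_2$ with $\ip{e(T)-e(0)}{v}\ge(1-2c)T$. Since $|\dot e-v|^2\le2(1-\ip{\dot e}{v})$, the Cauchy--Schwarz inequality gives
\[
\int_0^T|\dot e-v|\,dt\le2\sqrt c\,T=T/50.
\]
Note that $|Y_1(v)|=1/2$ and $|X_1(v)|=\sqrt3/2$. Let $I$ be the smallest closed interval, possibly empty, containing all instants of the period at which $p_1$ uses (A1). On each of the at most two remaining intervals $J$, Lemma~\ref{lem:single} shows that $X_1(p_1)$ increases by at least $|J|/2-T/50-O(\theta T)$.

At both ends of $I$ we have $|e-p_1|\le100K/\theta=\theta T$. So the change in $X_1(p_1)$ over $I$ has absolute value at least $\frac{\sqrt3}2|I|-T/50-2\theta T$. By Lemma~\ref{lem:single}, this change is also at least $-O(\theta T)$, so it differs from its absolute value by $O(\theta T)$. Altogether $X_1(p_1)$ increases by at least $T/2-3T/50-O(\theta T)$, while $X_2(p_2)$ decreases by at most $O(\theta T)$.
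\end{proof}

\subsection{Flushing}

At any instant, at most one obstacle $H$ meets the disc of radius $10R$ about $e$.

\begin{mydef}
Pursuer $p_i$ is \emph{clear} if there is no such obstacle $H$, or if $|X_i(x)-X_i(p_i)|\ge\sqrt\theta R$ for all $x\in H$. An \emph{opportunity} is an instant of the advance at which $\rho\le4\rho_0$ and some pursuer is clear.
\end{mydef}

\begin{lemma}[Flushing Lemma]\label{lem:flush}
From an opportunity, the pursuers can in finite time either capture the evader or reach a position in which
\begin{enumerate}
\item[(F1)] both pursuers are ready, and $e$ is at distance at least $R/4$ from all obstacles;
\item[(F2)] each $X_i(p_i)$ has decreased by at most $O(\theta R)$;
\item[(F3)] $X_1(e)+X_2(e)$ has increased by at least $R/4$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $o$ be the evader's position at the opportunity, let $H$ be the nearby obstacle if there is one, and say that $p_1$ is clear. Choose $R'\in\{R,2R\}$ so that the circle of radius $R'$ about $o$ is at distance at least $R/3$ from all obstacles. The flush stops at the first end of a round at which $|e-o|\ge R'$. To begin, a pursuer who is not using (A1) completes a stride and then guards a fence at its endpoint. So both pursuers now guard fences.

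\medskip\noindent\emph{Hunts.} Let $z_i=o-(R/\theta^2)n_i$. For $|x-o|\le12R$, the direction from $z_i$ to $x$ is within $O(\theta^2)$ of $n_i$, and
\begin{equation}\label{eq:radius}
|x-z_i|=R/\theta^2+X_i(x-o)+O(\theta^2R).
\end{equation}
A \emph{hunt} by $p_i$ takes place in a domain $U$ of one of two kinds. The first is the whole plane. The second is the plane minus $H$, cut along a \emph{slit}: a half-line that starts at a point $w\in\overline H$ and points directly away from $z_i$. We use the second kind only when $H$ and the slit lie in front of the fence of $p_i$, and the other pursuer keeps the evader off the slit. In both cases $U$ is CAT(0). Let $\Gamma(x)$ be the shortest path in $U$ from $z_i$ to $x$. Its length is $|x-z_i|+O(1)$. For $x$ in front of the fence and within $3R$ of $o$, the first segment of $\Gamma(x)$ meets the fence at a unique point $\chi(x)$. This map is continuous, and it is the identity on the fence.

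In the first stage of a hunt, $p_i$ runs at full speed along his fence from $\sigma(e)$ towards $\chi(e)$, until he meets $\chi(e)$. This takes finite time. Since $\sigma(e)$ cannot overtake him, he stays between $\sigma(e)$ and $\chi(e)$. Hence the evader is still caught if he touches the fence. At the end of this stage $p_i$ lies on $\Gamma(e)$. In the second stage he plays lion's strategy in $U$ with center $z_i$, using a shorter step to finish the current round. His distance from $z_i$ in $U$ never decreases in this stage. By \eqref{eq:radius}, he stays within $8R$ of $o$ during the whole hunt, so no obstacle other than $H$ can obstruct him.

\medskip\noindent\emph{Who hunts.} There are three cases.

\emph{Case 1: there is no obstacle $H$, or $X_1(x)\le X_1(p_1)-\sqrt\theta R$ on $H$ at the opportunity.} Let $p_2$ guard his fence while $p_1$ hunts in the plane. By the slope bound for fences and \eqref{eq:radius}, the value $X_1(p_1)$ never falls by more than $O(\theta R)$. So $p_1$ does not run into $H$.

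In the other two cases, $X_1(x)\ge X_1(p_1)+\sqrt\theta R$ on $H$ at the opportunity. Thus $H$ is in front of the fence of $p_1$.

\emph{Case 2: $H$ is behind the fence of $p_2$.} Let $p_2$ guard his fence while $p_1$ hunts with a slit from any $w\in H$. Since $\ip{n_1}{n_2}=-1/2$, this slit lies behind the fence of $p_2$, where the evader cannot reach it.

\emph{Case 3: $H$ is in front of both fences.} Let $B$ be the closed disc about $z_1$ of radius $\dist(z_1,H)$, and let $w\in B\cap\overline H$. While $p_2$ guards his fence, $p_1$ hunts in the plane. His first stage ends inside $B$, by \eqref{eq:radius}. If a move of his second stage would leave $B$, he moves instead to the point where the segment $z_1e$ meets $\partial B$. This is no farther from his present position. Unless he captures the evader first, he eventually reaches $\partial B$. From then on he stays at the point of $B$ nearest to $e$, so the evader cannot touch $B$. Now $p_2$ hunts with the slit from $w$. Since $\ip{n_1}{n_2}=-1/2$, the part of this slit within $3R$ of $o$ lies in $B$.

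In every case, Lemma~\ref{lem:lion} shows that the evader is caught in finite time unless the flush stops.

\medskip\noindent\emph{The final position.} Suppose that the flush stops. Then $e$ is at distance at least $R/4$ from all obstacles, so it is good. We claim that $\Gamma(e)$ is straight for the current hunter. Otherwise the segment $z_ie$ meets $H$ in a hunt with a slit. Then $e$ is within distance $2$ of a point of the slit at distance at least $R/5$ from $w$. This puts $e$ behind the fence of $p_2$ in Case 2, and inside $B$ in Case 3. Both are impossible.

Next we show that each pursuer covers $e$. For a pursuer who guards his fence, this is Lemma~\ref{lem:fence}. A pursuer who is in the second stage of a hunt, or is guarding $B$, lies on the segment $z_ie$, and (S1) applies.

There remains a pursuer $p$ in the first stage. He lies on his fence between $\sigma(e)$ and $\chi(e)$, and we may assume that $Y(\sigma(e))<Y(\chi(e))$. For $x$ on this arc of the fence, let $\varphi(x)$ be the polar angle of $e-x$. The point $\sigma(e)$ covers $e$, and $\chi(e)$ is on the segment $z_ie$. With (S3) and the slope bound for fences, this gives
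\[
2\theta\ge\varphi(\sigma(e))\ge\varphi(p)\ge\varphi(\chi(e))\ge-\theta/2.
\]
By (S1), we have $s^->0$ both at $p$ and at $\sigma(e)$. The latter forces $\sigma(e)\in\gamma^+$. Then $p$ lies further along $\gamma^+$, so $f^+(p)\le f^+(\sigma(e))\le f^+(e)$. Thus $p$ covers $e$.

A pursuer who is not at a good point is at distance at least $R/5$ from $e$, so he is ready by (S3). This proves (F1). Assertion (F2) follows from the slope bound for fences and \eqref{eq:radius}. Finally, (S3) and (F2) give
\[
X_i(e)\ge X_i(p_i)\ge X_i(o)-4\rho_0-O(\theta R)\ge X_i(o)-R/20
\]
for $i=1,2$. Since $|e-o|\ge R$, equation \eqref{eq:basis} shows that $X_i(e-o)\ge R/2$ for some $i$. This proves (F3).
\end{proof}

\subsection{Proof of the Separation Theorem}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By Lemma~\ref{lem:reduce}, it suffices to prove Proposition~\ref{prop:plane}. Start $p_i$ at $-Ln_i$. If $L$ is large, then both pursuers are ready and $\rho>4\rho_0$, wherever the evader starts. The pursuers repeat the following step. If the present instant is an opportunity, they flush the evader and then resume the advance. Otherwise they continue the advance for one period.

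We claim that every period starts with $\rho\ge\rho_0$. Consider a period that starts with $\rho\le4\rho_0$. Neither pursuer is clear, so there is a nearby obstacle $H$ with $|X_i(x)-X_i(p_i)|\le\sqrt\theta R+1$ for all $x\in H$ and $i=1,2$. Using \eqref{eq:basis}, we get
\begin{equation}\label{eq:stuck}
|x-e|\le10\rho_0<R/4\quad\text{and}\quad|m-X_1(x)-X_2(x)|\le3\sqrt\theta R\qquad(x\in H).
\end{equation}
By (F1), such a period cannot directly follow a flush. So every maximal run of consecutive periods starts with $\rho>4\rho_0$.

Suppose that some period starts with $\rho<\rho_0$, and take the first one. Since $\rho$ changes by at most $2T$ in a period, it is directly preceded by at least $\rho_0/T$ periods that start with $\rho\in[\rho_0,4\rho_0]$. During these periods $m$ increases by at least $c\rho_0/2$, by Lemma~\ref{lem:advance}. On the other hand, \eqref{eq:stuck} holds at the start and end of each of them, and always for the same obstacle because $C\ge100R$. So $m$ changes by at most $600\sqrt\theta\rho_0$. This is a contradiction for small $\theta$, and the claim follows.

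Now consider
\[
\Phi=m+\tfrac c4\bigl(X_1(e)+X_2(e)\bigr).
\]
Since $|n_1+n_2|=1$, each period increases $\Phi$ by at least $cT/4$. Each flush increases it by at least $cR/16-O(\theta R)\ge cR/32$. During the advance, a pursuer is either within $100K/\theta$ of $e$ or, by (S3), has $X_i(p_i)\le X_i(e)$. The evader stays in a bounded set, so $\Phi$ is bounded above. Hence only finitely many periods and flushes can be completed, and the evader is caught.
\end{proof}

\section{Separated environments that require three pursuers}\label{sec:three}

We now prove Theorem~\ref{thm:lower}. The notation of this section is independent of that of Sections~\ref{sec:paths}--\ref{sec:pincer}.

The evader will circle an obstacle, called a \emph{hub}, until both pursuers come near. He then leaves for another hub, along a shortest path on which he has a lead over both of them. For this we need shortest paths that leave each hub in nearly every direction, although all the other hubs may lie on one side of it. We surround each hub by a sparse forest that slows all travel slightly, and we clear spiral lanes through the forest to turn these paths around.

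\subsection{The construction}

Let $C$ be a large even integer, and set
\begin{gather*}
D=1000C,\qquad W=100D,\qquad N=C^3,\qquad\ell=C^4,\qquad\Delta=C^{10},\qquad r_0=C^{30},\\
\varepsilon=\frac1{100C^3},\qquad\kappa=\sqrt{\varepsilon/2},\qquad\nu=\frac{\pi}{2N(N+1)},\qquad n=\frac{4\pi}{\nu},\qquad r_k=r_0(1+\nu/\kappa)^k.
\end{gather*}
Then $n=O(C^6)$ is an even integer, and $r_n\le r_0e^{4\pi/\kappa}=\exp(O(C^{3/2}))$.

Every obstacle is a translate of a regular polygon inscribed in the unit circle. Its number of sides is even, and so large that the following hold up to an error of $C^{-10}$: the polygon is a disc, its outer normals are radial, and arc length along it equals polar angle. We specify obstacles by their centers. A \emph{site} centered at the origin has four parts.

\medskip\noindent\emph{The hub} is a single obstacle centered at the origin.

\medskip\noindent\emph{The walls.} In coordinates $(X,Y)$, place obstacles at the points $(\ell+kC,W)$ with $k\ge0$ and $\ell+kC\le r_0-C$. They form a \emph{wall}. Its \emph{gate} is a point at which a line of slope $W/2\ell$ supports the first obstacle from above. Its \emph{node} is the point of the circle of radius $r_0$ with $X>0$ and $Y=W+2\Delta$. Repeat this in the coordinate systems obtained by rotating through multiples of $2\pi/N$. We get $N$ walls, gates and nodes. We choose the gates so that $-g$ is a gate whenever $g$ is.

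\medskip\noindent\emph{The lanes.} Measure polar angles so that the nodes have angles $2\pi j/N$ for $1\le j\le N$. \emph{Lane $j$} is a polygonal path with one vertex on each circle of radius $r_k$, $0\le k\le n$. It starts at node $j$ and ends at angle $\pi j/(N+1)$. The angles of consecutive vertices differ by exactly $\pm\nu$. They stay within $\nu$ of the linear interpolation, in $k$, between the initial and final angles. This is possible because the total change is an even multiple of $\nu$, of size at most $n\nu/2$.

Distinct lanes are always at angular distance at least $\pi/(N+1)-O(\nu)$. All $N$ lane segments between radii $r_k$ and $r_{k+1}$ have the same length $L_k$. They make an angle of at most $(1+o(1))\kappa$ with the radial direction. So length along a lane grows at most $1+\kappa^2=1+\varepsilon/2$ times as fast as the radius.

\medskip\noindent\emph{The forest.} Starting at radius $r_0+C$, take as many consecutive annular \emph{bands} of width $10C^2$ as fit inside radius $r_n-C$. For a band of inner radius $S$, choose $Q\in[2C,3C]$ so that $2\pi S/Q$ is an integer. For $0\le i<10C$, place obstacles at radius $S+iC$ and at all angles in $(i+Q\mathbb Z)/S$. Then delete every forest obstacle whose center is within distance $2$ of a lane.

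\medskip
Place $N+1$ sites at the vertices of a regular $(N+1)$-gon. Orient each site so that its $N$ directions $\pi j/(N+1)$ point at the other $N$ hubs. Make the polygon so large that the sites are far apart and the segment between two hubs avoids all other sites. Any two obstacle centers are at distance at least $C$, so the separation is at least $(C-2)/2$. The number of obstacles is $O(Nr_n^2)=\exp(O(C^{3/2}))$. The outer boundary is any large square containing everything. Being convex, it does not affect shortest paths.

\subsection{Shortest paths between hubs}

The first lemma shows that the forest achieves the order of delay allowed by Lemma~\ref{lem:detour}.

\begin{lemma}\label{lem:forest}
Suppose that a path stays between radii $r_0$ and $r_n$ of a site, at distance at least $3$ from all lanes. If the radii of its ends differ by $a$, then its length is at least $(1+\varepsilon)a-1$.
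\end{lemma}

\begin{proof}
The path also avoids the deleted obstacles. Orient it outwards, and consider a band of inner radius $S$ that it crosses completely. Let $y_i$ be $S$ times the polar angle at which it first reaches radius $S+iC$, taken modulo $2\pi S$. Suppose that $|y_{i+1}-y_i|\le1/2$ for all $i$. Then $y_i-i$ decreases in steps of size between $1/2$ and $3/2$. Within $6C$ steps it comes within $3/4$ of $Q\mathbb Z$, and then the path is inside an obstacle.

So $|y_{i+1}-y_i|>1/2$ for some $i$, and the corresponding part of the path has length at least $C+1/(10C)$. Thus each complete band adds at least $1/(10C)$ to the radial distance. The path crosses at least $a/(10C^2)-4$ complete bands.
\end{proof}

\begin{lemma}\label{lem:annulus}
A path that crosses the annulus $r_k\le r\le r_{k+1}$, and stays inside it, has length at least $L_k-O(1)$. If its length is at most $L_k+O(C^6)$, then its ends are within $O(C^9)$ of the two ends of a single lane segment.
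\end{lemma}

\begin{proof}
If the path stays at distance more than $3$ from all lanes, then by Lemma~\ref{lem:forest} its length exceeds $L_k$ by at least $\frac\varepsilon2(r_{k+1}-r_k)-1>C^{20}$. If it comes within distance $3$ of two lanes, then its length is at least $r_k/N\ge2L_k>L_k+C^{20}$.

Otherwise, let $x$ and $y$ be its first and last points within distance $3$ of the one lane that it approaches. Let $t$ be the total length of the path before $x$ and after $y$, and put $a=(|x|-r_k)+(r_{k+1}-|y|)$. Lemma~\ref{lem:forest} gives $t\ge(1+\varepsilon)a-2$. Comparison with the lane segment gives $|x-y|\ge L_k-(1+\varepsilon/2)a-O(1)$. So the length of the path is at least
\[
t+|x-y|\ge L_k+\varepsilon t/3-O(1).
\]
This proves the first assertion. It also gives $t=O(C^9)$ under the hypothesis of the second.
\end{proof}

\begin{lemma}[Gate Lemma]\label{lem:gate}
Consider two sites with centers $O$ and $O'$. Let $g$ and $g'$ be the gates belonging to their lanes that point at each other. If $|x-O|\le2D$ and $|x'-O'|\le2D$, then
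\[
d(x,x')=d(x,g)+d(g,g')+d(g',x').
\]
\end{lemma}

\begin{proof}
Use the coordinates of the wall with gate $g$. The \emph{excess} of a path is its length minus the increase of $X$ along it. Let $z$ be a point with $X(z)=2D$ and $|Y(z)|\le3D$. Let $y$ be a point with $|y|=r_0$, $X(y)>0$ and $\Delta\le Y(y)-W\le3\Delta$. Denote by $\Pi(z,y)$ the taut path from $z$ to $y$ over the top of the first obstacle of the wall. After that obstacle it runs above this wall and below the next one, so it avoids all obstacles. Its excess is $O(W^2/\ell+\Delta^2/r_0)=O(C^{-2})$. Its first segment has slope greater than $W/2\ell$ and its last has slope less than $W/2\ell$, so it passes through $g$. Moreover, $x$ can be joined to some such $z$ with excess $O(1)$.

\emph{Step 1: a shortest path uses the correct lanes.} We can go from $x$ to the node, along the lane, straight across to the other site, and in the same way to $x'$. Hence
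\[
d(x,x')\le2r_0+2\sum_kL_k+\bigl(|O-O'|-2r_n\bigr)+O(D).
\]
Take a shortest path from $x$ to $x'$. Its part up to its first point $y$ at radius $r_0$ has length at least $r_0-2D$. For each $k<n$, it contains a crossing of the $k$th annulus that ends at its first visit to radius $r_{k+1}$. Reversing the path gives corresponding parts in the other site. The part between the two sites has length at least $|O-O'|-2r_n$.

These parts are disjoint. Together with Lemma~\ref{lem:annulus}, their lower bounds add up to within $O(C^6)$ of the upper bound. So each part is within $O(C^6)$ of its lower bound, and the rest of the path has length $O(C^6)$. By Lemma~\ref{lem:annulus}, all crossings in the first site follow one lane. This is the lane that points at $O'$, since otherwise the part between the sites would be longer by at least $r_n/N^2$. Thus $y$ is within $O(C^9)$ of the node of this lane, and $\Delta\le Y(y)-W\le3\Delta$.

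\emph{Step 2: it passes through the gates.} The subpath from $x$ to $y$ has excess $O(1)$. Before it first reaches radius $\ell-1$, it can bend only at the hub. The segment on which it reaches that radius has length at least $\ell/2$, and hence makes an angle $O(\ell^{-1/2})$ with the positive $X$-axis. So this segment contains a point $z$ as above. By comparison with $\Pi(z,y)$, the subpath from $z$ to $y$ has excess $O(C^{-2})$.

Consider the heights at which this subpath first meets the lines $X=\ell+kC$ through the centers of the wall. A change of height by $1/2$ over a horizontal distance of at most $2C$ costs excess of order $1/C$. So consecutive heights differ by less than $1/2$, and the last is within $1/2$ of $Y(y)$. None of them is within $0.9$ of $W$. Therefore all of them exceed $W$, and the subpath passes over the first obstacle. Being shortest, it equals $\Pi(z,y)$ and contains $g$. The same argument applies to $g'$.
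\end{proof}

We also need two facts about a single site. Let $g$ be a gate, and write $g=Gu$ with $|u|=1$ and $G=\ell+O(1)$. The only obstacles within distance $4$ of the segment from $g$ to $-g$ are the hub and the two obstacles carrying these gates. The segment passes through the center of the hub, and it is tangent to the other two obstacles up to an angle $O(W/\ell)$. So shortest paths between $g$, $-g$ and points within distance $1$ of the hub can be computed from these three obstacles alone. They follow a negligible arc at a gate, and are otherwise made of tangent segments and an arc of the hub. This gives the following.
\begin{enumerate}
\item[(G1)] A shortest path from $g$ to $-g$ touches the hub, first at some point $e_0$. Its part from $g$ to $e_0$, continued along the hub in the same sense for length $1$, is also a shortest path. (The route around the other side of the hub is longer by about $\pi-2$.)
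\item[(G2)] Put $\mu=D/(5\ell)=200C^{-3}$. If $e$ is on the boundary of the hub and $\ip{e}{u}\ge\mu/4$, then
\[
d(e,g)\le G-\ip{e}{u}+O(1/\ell+W^2/\ell^2)\le G-\mu/10.
\]
\end{enumerate}
Note also that every direction is within angle $\mu/20$ of the direction of some gate.

\subsection{The evader's strategy}

Let $\beta_0=10^{-6}$ and $\lambda=\mu/10$. Since $C$ is large, $\mu\ll\beta_0$. We describe a continuous-time strategy that keeps both pursuers at distance at least $\lambda$. We say that the evader \emph{leads} $p$ to a point $y$ if $d(p,y)\ge d(e,y)+\lambda$.

\begin{mydef}
A \emph{departure position} is one in which the evader is on the boundary of a hub, both pursuers are within distance $2D$ of its center, and the evader leads both pursuers to the same gate of that site.
\end{mydef}

On the boundary of a hub, the evader has two ways to keep a single pursuer $p$ away.

\medskip\noindent\emph{Running.} The evader goes around the hub at full speed in a fixed sense. Let $e_s$ be the boundary point at arc length $s$ ahead of him. He runs only while $|p-e|\le1/100$, and he starts only if he leads $p$ to $e_1$. For such $p$, the shortest path from $p$ to $e_s$ passes through $e_{1/2}$ whenever $1/2\le s\le2$. So $d(p,e_s)-s$ is independent of $s$ in this range. Holding the target point fixed for a short time shows that this quantity never decreases. Thus the evader continues to lead $p$ to $e_1$, and $d(p,e)\ge\lambda$.

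Given a gate $g$, there is an instant in every lap at which the shortest path from $e$ to $g$ follows the hub to $e_1$ and leaves it there. The shortest path from $p$ to $g$ then also passes through $e_1$. So at that instant the evader leads $p$ to $g$.

\medskip\noindent\emph{Dodging.} The evader may start to dodge whenever $|p-e|\ge1/100$. Let $\beta$ be the distance along the hub from $e$ to the point of the hub nearest to $p$. The evader moves away from that point at full speed. If $\beta$ reaches half the perimeter, he keeps it there. The nearest-point map does not lengthen paths, so $\beta$ never decreases, and $d(p,e)\ge\beta$.

We claim that $\beta\ge\beta_0$ after time $1/800$. If $p$ starts within $1/200$ of the hub, then $\beta\ge1/200$ at once. Otherwise $p$ stays at distance at least $3/800$ from the hub during this time. His angular speed is then at most $0.997$, and the claim follows. Until then, $|p-e|\ge3/400$. So dodging keeps $d(p,e)\ge\lambda$ for as long as it continues.

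\begin{lemma}[Hub Lemma]\label{lem:hub}
Suppose that the evader is on the boundary of a hub, and at most one pursuer is within distance $D$ of its center. If a pursuer is within $1/100$ of $e$, suppose also that the evader can start running from him. Then the evader can keep both pursuers at distance at least $\lambda$, either forever or until he reaches a departure position.
\end{lemma}

\begin{proof}
Take the center as the origin, and write $\hat x=x/|x|$. The evader attends to the pursuer who is within radius $D$, and stands still if there is none. If this pursuer is initially within $1/100$, the evader runs until their distance reaches $1/100$. At all other times he dodges, starting afresh whenever a pursuer enters the disc of radius $D$.

Suppose that there is a first instant at which both pursuers are in this closed disc. Name them so that $|p_2|=D$ and the evader is attending to $p_1$; if both arrive together, he starts dodging $p_1$. He keeps attending to $p_1$, and we show that he reaches a departure position within time $20$. During this time $|p_1|\le2D$, and $p_2$ stays within distance $20$ of his point of entry. Let $g=Gu$ be the gate whose direction $u$ is nearest to the initial value of $-\hat p_2$. Then $\ip{p_2}{u}\le-D/2$ throughout, so the evader leads $p_2$ to $g$. If he runs for a full lap, then at some instant he also leads $p_1$ to $g$, and we are done.

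Otherwise, within time $7$ he is dodging with $\beta\ge\beta_0$. We claim that during the next lap there are an instant and a gate $g=Gu$ with
\begin{equation}\label{eq:exit}
\ip{e}{u}\ge\mu/4,\qquad\ip{\hat p_1}{u}\le0,\qquad\ip{\hat p_2}{u}\le\mu.
\end{equation}
Suppose first that $\beta$ stays below half the perimeter. Keep the gate chosen above, and take the instant at which $u$ is ahead of $e$ by the angle $\pi/2-\beta_0/4$. Up to a negligible error, $\hat p_1$ is behind $e$ by an angle between $\beta_0$ and $\pi$. So \eqref{eq:exit} holds.

Suppose instead that $\beta$ reaches half the perimeter. Then $\hat p_1=-\hat e+O(C^{-10})$. There are two unit vectors $v$ with $\ip{v}{\hat e}=\mu/2$, and their sum is $\mu\hat e$. So one of them satisfies $\ip{v}{\hat p_2}\le\mu/2$. A gate direction within $\mu/20$ of this vector satisfies \eqref{eq:exit}. This proves the claim.

Since $|p_2|\ge D/2\ge2G\mu$, condition \eqref{eq:exit} gives
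\[
|p_i-g|^2=G^2-2G\ip{p_i}{u}+|p_i|^2\ge G^2
\]
for $i=1,2$. By (G2) we have $d(e,g)\le G-\lambda$. So the evader leads both pursuers to $g$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
There are more than two sites, so the evader can start on a hub with no pursuer within distance $D$ of its center. He follows Lemma~\ref{lem:hub}.

Suppose that he reaches a departure position at a point $x$, with gate $g$. Let $g'$ be the corresponding gate of the site at which the lane of $g$ points. Let $e_0$ be the point of the new hub given by (G1) for $g'$. The evader travels at full speed along a shortest path from $x$ to $e_0$. By Lemma~\ref{lem:gate}, he leads both pursuers to $e_0$. So they stay at distance at least $\lambda$ during the trip.

Suppose that a pursuer starts the trip at $y$, and ends it at a point $q$ within $2D$ of the new center. By Lemma~\ref{lem:gate},
\[
d(y,g)+d(g,g')+d(g',q)=d(y,q)\le d(x,e_0)=d(x,g)+d(g,g')+d(g',e_0).
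\]
Hence $d(g',q)\le d(g',e_0)-\lambda$. If $e_0$ lies on a shortest path from $g'$ to a point $w$, it follows that
\[
d(q,w)\ge d(g',w)-d(g',q)\ge d(e_0,w)+\lambda.
\]
By (G1), the evader therefore leads this pursuer both to $-g'$ and to the point $e_1$ of the hub. If both pursuers are within distance $D$ of the new center on arrival, then we have a departure position with gate $-g'$. Otherwise Lemma~\ref{lem:hub} applies again. Continuing in this way, the evader keeps both pursuers at distance at least $\lambda$ forever.

Choose a step $\delta<\lambda$ that is also smaller than the distance between any two vertices. The evader answers each pursuer move by following this strategy for time $\delta$. Before every pursuer turn, both pursuers are then more than a step away, so he is never caught. Rescaling by $1/\delta$ gives the game with unit steps.

Finally, given a large $h$, we can choose an even $C$ of order $(\log h)^{2/3}$ for which the construction has at most $h$ obstacles. Add the remaining obstacles far outside the convex hull of the sites, with centers at least $C$ apart, and enlarge the square to contain them. They obstruct none of the paths used above, and they shorten no distance, so the proof is unchanged.
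\end{proof}

\section{Conclusion}\label{sec:conc}

We have shown that, in a convex polygon with $h$ obstacles, separation of order $(\log h)^{2/3}$ guarantees capture by two pursuers, and that no smaller order does. Our pursuers keep fixed headings, and the reduction to the plane uses the convexity of the outer boundary. It would be interesting to know whether Theorem~\ref{thm:upper} holds inside an arbitrary simple polygon.

We have made no attempt to optimize the constants, and $C_0$ is very large. The environment of Section~\ref{sec:three} is also carefully arranged. We do not know whether a constant separation suffices when the obstacles are placed periodically, nor what the threshold is when they are placed at random. The problem of characterizing all two-pursuer-win environments, posed in \cite{leapfrog}, is not settled here. Theorem~\ref{thm:lower} shows that such a characterization must distinguish among environments whose obstacles are all congruent, convex and arbitrarily well separated.

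\end{document}
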